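# LQG online learning with an unknown input distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Gnecco, Bemporad, Gori, and Sanguineti cast online regression with penalized updates as a Linear Quadratic Gaussian (LQG) problem and solved it in closed form. Their solution is finite-dimensional and needs the second-moment matrix $Q$ of the inputs in advance. Here both restrictions are removed, and the price of not knowing the input distribution is determined. Let $N$ be the horizon, $\gamma$ the penalty on the updates, and $\kappa\ge1$ a bound on the signal-to-noise ratio. In any separable Hilbert space, a closed-form rule based on an empirical Riccati equation exceeds the optimal cost by at most $5\kappa\log\det(I+NQ/\kappa)$, for every $\gamma$. Among bounds uniform in $\gamma$, this is minimax optimal up to a constant factor, both in finite dimension and under polynomial eigenvalue decay. A second rule does not use the horizon either. It is asymptotically optimal, and its worst-case ratio to the optimal cost has the smallest possible order. For large $\gamma$ and $\kappa$, this order is $\min\{(\gamma/\log\gamma)^{1/2},(\kappa/\log\kappa)^{1/3}\}$ for general priors, and the exponents become $1/3$ and $1/4$ for isotropic priors. Exact convergence rates for the original estimate are also obtained.

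## 1. Introduction

Optimal control can be used to derive learning algorithms, and learning can supply the parts of a control model that are not known. The problem studied here involves both operations.

### 1.1 Online learning as an optimal control problem

In the model of Gnecco et al. [4], a learning machine pays for its squared prediction error and for $\gamma$ times the squared norm of each update. Their main result [4, Propositions 1, 2, and 4] identifies the optimal rule, which pursues the Kalman-filter (KF) estimate with gains given by a Riccati equation. They also prove that the resulting estimate converges in mean square.

That Riccati equation contains $Q=\mathbb E\{xx'\}$, which an online learner usually does not know. The difficulty is greatest for kernel methods, for which [4, Assumption 8] takes $Q$ to be a multiple of the identity or a given finite-rank operator. In infinite dimension the eigenvalues of $Q$ accumulate at $0$, where the stationary gain behaves like $\sqrt{Q/\gamma}$ and is not Lipschitz. Moreover, the infinite-horizon optimality in [4] concerns the average cost, which does not detect an excess of order $o(N)$.

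Our contributions are the following:

- we construct rules that do not use the input distribution, and compare them at every horizon with the optimal rule that does;
- we prove matching lower bounds, for the difference of the two costs and for their ratio;
- we sharpen the convergence results of [4], and answer a question on smoothness raised there.

### 1.2 Relationships with other machine-learning and control techniques

Bhuyan, Mukherjee, and Wierman [2] found the optimal rule and its cost for tracking a martingale under a known quadratic loss and a quadratic movement penalty. Our Proposition 1 is a Hilbert-space form of their result and of the one in [4], and serves as the benchmark. In [3], the same authors treat an unknown finite-dimensional loss matrix under noisy bandit feedback. In our problem the feedback consists of the inputs, and the same inputs drive the martingale to be tracked.

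Akbari, Gharesifard, and Linder [1] use Riccati updates to obtain $O(\log N)$ regret against fixed linear controllers when uniformly positive-definite cost matrices are revealed online. Our cost matrices $x_nx_n'$ have rank one, and our constants involve neither $\gamma$ nor a smallest eigenvalue. The principle that a plug-in controller loses only the square of its estimation error is established in [9] for unknown dynamics.

For adversarial strongly convex losses, the optimal competitive ratio diverges as the curvature vanishes [5]. With a norm penalty on the updates, the optimal adaptive regret grows with the penalty coefficient [8]. These works use other benchmarks and do not imply the bounds below.

We borrow the exchangeability and operator-convexity arguments of Mourtada and Rosasco [10] for ridge regression. Lemma 2 (ii) is theirs, and Lemma 2 (i) is an operator variant of their trace bound. One of our lower bounds uses the classical device of a Bernoulli variable with uniformly distributed mean, as in [7, 8]. The other is a two-point argument.

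### 1.3 Organization of the paper

Section 2 summarizes the results. Sections 3 and 4 treat the finite and the infinite horizon. Section 5 concerns mean-square errors, and Section 6 makes a comparison with the Kalman filter. Section 7 deals with kernels, and Section 8 is a discussion. The proofs are in the Appendix.

## 2. Overview of the main results

The main results are Propositions 2–5. Let $J_N$ be the cost of a rule, and $V_N$ the optimal cost when the input distribution is known.

- *The finite-horizon optimum can be reached without knowing $Q$, up to a term that does not depend on $\gamma$* (Proposition 2). The order of this term cannot be improved (Proposition 3).
- *One rule serves all horizons and all input distributions* (Proposition 4). It satisfies $J_N/V_N\to1$, which is stronger than average-cost optimality. Its worst-case ratio is optimal up to a universal constant (Proposition 5).
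- *The estimate of [4] has the same first-order mean-square error as the KF estimate*, and the second-order difference is explicit (Proposition 6).

| | Reference [4] | This paper |
|---|---|---|
| Knowledge of $Q$ | required | not required |
| Input space | $\mathbb R^d$; kernels with special $Q$ | any separable Hilbert space |
| Finite horizon | $J_N=V_N$, using $Q$ | $J_N\le V_N+5\kappa\log\det(I+NQ/\kappa)$ |
| Infinite horizon | optimal average cost; bounded inputs | $J_N/V_N\to1$; finite second moment |
| Error of the estimate of [4] | tends to $0$ | asymptotic to $\mathrm{Tr}\{Q^{-1}\}/n$ |

Table 1: Comparison with [4], for unit noise variance.

## 3. The basic case: finite horizon

### 3.1 Problem formulation

Let $H$ be a real separable Hilbert space. A prime denotes transposition, and $\|v\|_B^2:=v'Bv$. Functions of self-adjoint operators are defined spectrally. The letters $c,C,C_0$ denote positive universal constants.

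**Assumption 1 (Data generation)** *For $n=0,1,\ldots$, the machine observes $x_n\in H$ and*
$$y_n=w'x_n+\varepsilon_n. \tag{1}$$
*The variables $w,\{x_n\},\{\varepsilon_n\}$ are mutually independent. The $\varepsilon_n$ are standard Gaussian, and $w$ is centered Gaussian with known covariance $\Sigma\preceq I$.*

**Assumption 2 (Inputs)** *The $x_n$ have a common law $P$, with $\mathbb E\|x_n\|^2<\infty$ and $\|x_n\|^2\le\kappa$ almost surely. Here $\kappa\in[1,\infty]$, so unbounded inputs are allowed unless $\kappa<\infty$ is stated.*

**Remark 1** The normalization loses no generality. Suppose that the noise variance is $\sigma_\varepsilon^2$, the prior covariance is at most $\nu I$, and the inputs have norm at most $B$. Rescaling gives the model above, with $\kappa=\max\{1,\nu B^2/\sigma_\varepsilon^2\}$, penalty $\gamma\nu/\sigma_\varepsilon^2$, and costs measured in units of $\sigma_\varepsilon^2$. If $\Sigma$ is not of trace class, $w$ is a cylindrical Gaussian vector. It enters only through $w'x_n$ and $Q^{1/2}w$, which are well defined.

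Let $\mathcal F_n$ be generated by the first $n$ examples and by any independent randomization. A *rule* is a sequence of $\mathcal F_n$-measurable estimates $\hat w_n\in H$ with $\hat w_0=0$. Its updates are $u_n:=\hat w_n-\hat w_{n-1}$.

**Definition 1 (Learning functional)** *For $\gamma>0$ and $N\ge1$, let*
$$J_N:=\mathbb E\Big\{\sum_{n=0}^N\big((\hat w_n-w)'x_n\big)^2+\gamma\sum_{n=1}^N\|u_n\|^2\Big\}. \tag{2}$$
*The infimum of $J_N$ over all rules, for the given $P$, is denoted by $V_N$. A rule is* distribution-free *if it does not depend on $P$; it may depend on $\Sigma$, $\gamma$, and $\kappa$.*

This is the functional of [4, Definition 1]. We consider only square-integrable estimates, since the others have infinite cost.

Let $\{e_i\}$ be an orthonormal basis of eigenvectors of the trace-class operator $Q$, with eigenvalues $q_i$. Put $\sigma_i:=e_i'\Sigma e_i$, $S_n:=\sum_{j<n}x_jx_j'$, and $Z_n:=\Sigma^{1/2}S_n\Sigma^{1/2}$. The KF estimate $m_n:=\mathbb E\{w|\mathcal F_n\}$ and its error covariance do not involve $P$:
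$$m_n=\Sigma_n\sum_{j<n}x_jy_j,\qquad \Sigma_n=\Sigma^{1/2}(I+Z_n)^{-1}\Sigma^{1/2}\preceq(I+S_n)^{-1}. \tag{3}$$

Let $\Delta_j:=m_j-m_{j-1}$. We use the following standard property of the filter. Given the whole input sequence, $\Delta_1,\ldots,\Delta_n$ and $w-m_n$ are independent and centered, and $\Delta_j$ has covariance
$$D_j:=\Sigma_{j-1}-\Sigma_j=\frac{\Sigma_{j-1}x_{j-1}x_{j-1}'\Sigma_{j-1}}{1+x_{j-1}'\Sigma_{j-1}x_{j-1}}. \tag{4}$$
Hence the risks $r_n:=\mathbb E\,\mathrm{Tr}\{Q\Sigma_n\}$ are nonincreasing, and
$$\mathbb E\|\Delta_j\|_Q^2=r_{j-1}-r_j,\qquad \mathbb E\|\Delta_j\|^2\le r_{j-1}. \tag{5}$$
Finally, set
$$R_N:=\sum_{n=0}^Nr_n,\qquad F_N:=\sum_i\sigma_i\min\{Nq_i,\sqrt{\gamma q_i}\}.$$

### 3.2 Solution of the finite-horizon problem

For $q\ge0$, define the scalar Riccati iterates
$$g_0(q):=0,\qquad g_{t+1}(q):=\frac{\gamma\,(q+g_t(q))}{\gamma+q+g_t(q)}, \tag{6}$$
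and let $G_t:=g_t(Q)$ and $W_n:=\gamma I+Q+G_{N-n}$.

**Proposition 1 (Known input distribution)** *Let Assumptions 1 and 2 hold. Every rule satisfies*
$$J_N=V_N+\sum_{n=1}^N\mathbb E\big\|u_n-\gamma^{-1}G_{N-n+1}(m_n-\hat w_{n-1})\big\|_{W_n}^2, \tag{7}$$
*and*
$$V_N=R_N+\sum_{j=1}^N\mathbb E\,\mathrm{Tr}\{G_{N-j+1}D_j\}. \tag{8}$$
*Moreover,*
$$V_N\ge r_0+\mathrm{Tr}\{\Sigma G_N\},\qquad \max\{R_N,F_N/2\}\le V_N\le R_N+F_N. \tag{9}$$

In $\mathbb R^d$, the rule that makes the sum in (7) vanish is the one found in [4].

We now dispense with $Q$. Let $\hat Q_n:=S_n/n$ and $\Pi_0:=I$. For $1\le n\le N$, define
$$\Pi_n:=\big(I-\gamma^{-1}g_{N-n+1}(\hat Q_n)\big)\Pi_{n-1},\qquad \hat w_n:=\sum_{j=1}^n(I-\Pi_{n-j+1})\Delta_j. \tag{10}$$
This rule is causal, and it uses neither $P$ nor $\kappa$.

**Proposition 2 (Empirical Riccati rule)** *Let Assumptions 1 and 2 hold with $\kappa<\infty$. For every $\gamma>0$ and $N\ge1$, the rule (10) satisfies*
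$$J_N\le V_N+5\kappa\log\det(I+NQ/\kappa). \tag{11}$$
*In particular, $J_N-V_N\le5\kappa d\log(1+N/d)$ when $\dim H=d$.*

**Remark 2** The rule (10) is not obtained by substituting $\hat Q_n$ in the optimal feedback law. Under that substitution, different increments $\Delta_j$ would pass through different products of noncommuting gains. In (10), every increment passes through the same sequence $\Pi_1,\Pi_2,\ldots$, started when the increment arrives. This lets us use the pathwise inequality $\sum_jD_j\preceq\Sigma$, although the gains and the $D_j$ depend on the same inputs.

**Proposition 3 (Lower bound on the excess cost)** *Let $\Sigma=I$, $1\le\kappa<\infty$, and $\gamma=\kappa N$. Fix an orthonormal basis $\{e_i\}$ and numbers $p_i\ge0$ with $\sum_ip_i\le1$. For every distribution-free rule, even one that uses all these data, there is a law $P$ satisfying Assumption 2 such that $Q\preceq\kappa\sum_ip_ie_ie_i'$ and*
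$$J_N-V_N\ge c\,\kappa\sum_{i:\,Np_i\ge C_0}\log(1+Np_i). \tag{12}$$

On this class of laws, (11) gives the upper bound $5\kappa\sum_i\log(1+Np_i)$. Thus the minimax excess cost, in the worst case over $\gamma$, has exact order $\kappa d\log(1+N/d)$ in $\mathbb R^d$ for $N\ge C_0d$ (take $p_i=1/d$). If $p_i\asymp i^{-\alpha}$ with $\alpha>1$, its exact order for large $N$ is $\kappa N^{1/\alpha}$.

### 3.3 Role of the regularization parameter

By (9), $V_N$ is within a factor $3$ of $R_N+F_N$. Only $F_N$ depends on $\gamma$, and Proposition 2 shows that this part of the cost is attained with no multiplicative loss.

For a fixed bounded law on $\mathbb R^d$ with $r_0>0$, $F_N$ has order $\min\{N,\sqrt\gamma\}$. The rule (10) then satisfies $J_N/V_N\to1$ whenever $N\to\infty$ and $\sqrt\gamma/\log N\to\infty$.

For bounded inputs with $\Sigma=I$ and $q_i\asymp i^{-\alpha}$, $F_N$ is at least of order $N^{1/\alpha}(\gamma/N)^{1-1/\alpha}$ when $N\le\gamma\le N^2$. Since $F_N$ increases with $\gamma$, the same conclusion holds whenever $N\to\infty$ and $\gamma/N\to\infty$.

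## 4. LQG learning over an infinite horizon

We now fix $\gamma$ and seek one rule that is close to $V_N$ for all $N$ simultaneously. An index $\beta$ distinguishes two cases: $\beta=1$ for an arbitrary prior $\Sigma\preceq I$, and $\beta=2$ for the isotropic prior $\Sigma=I$.

**Definition 2 (Critical ratio)** *Let $\rho=\rho_\beta(\gamma,\kappa)$ be the smallest integer $\rho\ge2$ such that*
$$\gamma\le\rho^{\beta+1}\log(1+\rho)\quad\text{or}\quad\kappa\le\rho^{\beta+2}\log(1+\rho). \tag{13}$$

Up to universal factors,
$$\rho_\beta\asymp1+\min\Big\{\Big(\frac{\gamma}{\log(2+\gamma)}\Big)^{\frac1{\beta+1}},\Big(\frac{\kappa}{\log(2+\kappa)}\Big)^{\frac1{\beta+2}}\Big\},$$
where the second entry is omitted if $\kappa=\infty$.

Put $\ell:=\log(1+\rho)$ and $T:=\gamma/(\rho^\beta\ell)$. Let $M$ be the smallest power of two with $M\ge\max\{\gamma,\rho\}$. At each dyadic time $t=1,2,4,\ldots$ the machine computes a target $a_t$, as follows.

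- If $t<\rho$, then $a_t:=0$. If $t\ge M$, then $a_t:=m_M$.
- If $\beta=1$ and $\rho\le t<T$, then $a_t:=\big(I-(I+(S_t-S_{t/2})/\lambda_t)^{-1}\big)m_{t/2}$, where $\lambda_t:=\kappa+\gamma/t$. By (13), this case arises only when $\kappa<\infty$.
- If $\beta=1$ and $\max\{\rho,T\}\le t<M$, then $a_t:=m_{\lfloor t/\rho\rfloor}$.
- If $\beta=2$ and $\rho\le t<M$, then $a_t:=(S_t+\lambda_tI)^{-1}\sum_{j<t}x_jy_j$, where $\lambda_t:=\max\{1,\gamma/(\rho t)\}$.

The machine moves at constant speed from one target to the next. With $a_{1/2}:=0$ and $\tilde w_0:=0$, let
$$\tilde w_n:=a_{t/2}+\frac{n-t+1}{t}(a_t-a_{t/2}),\qquad t\le n<2t. \tag{14}$$
Each KF increment after time $M$ is spread over $\tau_j:=\lceil\sqrt{Mj}\,\rceil$ steps:
$$\hat w_n:=\tilde w_n+\sum_{M<j\le n}\min\Big\{1,\frac{n-j+1}{\tau_j}\Big\}\Delta_j. \tag{15}$$

**Proposition 4 (One rule for all horizons)** *Let Assumptions 1 and 2 hold. The rule (15), which uses neither $P$ nor $N$, has the following properties.*

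*(i) $J_N\le C\rho_\beta(\gamma,\kappa)\,V_N$ for every $N\ge1$.*

*(ii) If $r_0>0$, then $J_N/V_N\to1$ as $N\to\infty$. If $r_0=0$, both costs vanish.*

*(iii) If $\dim H<\infty$ and $\kappa<\infty$, then $\sup_N(J_N-V_N)<\infty$.*

Since $V_N\le(N+1)r_0$, part (ii) gives $(J_N-V_N)/N\to0$. Hence (15) minimizes the average cost. This is the optimality property of [4, Proposition 4], now obtained without knowledge or invertibility of $Q$, finite dimension, or bounded inputs. For fixed $\kappa<\infty$, the factor in (i) is bounded uniformly in $\gamma$, $N$, $P$, and the dimension.

**Proposition 5 (Lower bound on the ratio)** *Let $\gamma>0$ and $\kappa\in[1,\infty]$. Take $H=\mathbb R^2$ and $\Sigma=\mathrm{diag}(1,0)$ if $\beta=1$, and take $H=\mathbb R$ and $\Sigma=1$ if $\beta=2$. There are a horizon $N$ and two laws satisfying Assumption 2, each with $V_N>0$, such that every distribution-free rule, even one that uses $N$, satisfies*
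$$J_N\ge\frac{\rho_\beta(\gamma,\kappa)}{120}\,V_N$$
*under at least one of the two laws.*

## 5. Convergence properties in terms of mean-square errors

Let $H=\mathbb R^d$, $\Sigma\succ0$, and $Q\succ0$. The stationary estimate of [4] is
$$\hat w_n^\circ=A\hat w_{n-1}^\circ+(I-A)m_n,\qquad A:=I-\gamma^{-1}g_\infty(Q),$$
where $g_\infty(q):=(\sqrt{q^2+4\gamma q}-q)/2$, so that $0\prec A\prec I$. Let $u_n^\circ$ be its updates, and put $\mathrm{MSE}_n^\circ:=\mathbb E\|\hat w_n^\circ-w\|^2$ and $\mathrm{MSE}_n^\dagger:=\mathbb E\|m_n-w\|^2$.

For bounded inputs, [4, Propositions 5 and 6] give $\mathrm{MSE}_n^\dagger=O(n^{-1/2})$ and $\mathrm{MSE}_n^\circ\to0$. The order $1/n$ for the KF estimate follows from known ridge-regression bounds such as [10]. The next result quantifies the effect of smoothing.

**Proposition 6 (Exact rates)** *Let Assumptions 1 and 2 hold in this setting.*

*(i) If $\kappa<\infty$, then $\mathrm{MSE}_n^\circ\le(1+\kappa)\mathrm{Tr}\{Q^{-1}\}/k+d\|A\|^{2(n-k+1)}$ for $1\le k\le n$.*

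*(ii) For any $\kappa\le\infty$, as $n\to\infty$,*
$$n\,\mathrm{MSE}_n^\circ\to\mathrm{Tr}\{Q^{-1}\},\qquad n^2(\mathrm{MSE}_n^\circ-\mathrm{MSE}_n^\dagger)\to\mathrm{Tr}\{A^2(I-A^2)^{-1}Q^{-1}\},$$
$$n^2\,\mathbb E\|\Delta_n\|^2\to\mathrm{Tr}\{Q^{-1}\},\qquad n^2\,\mathbb E\|u_n^\circ\|^2\to\mathrm{Tr}\{(I-A)(I+A)^{-1}Q^{-1}\}.$$

## 6. Comparison with the Kalman filter

The KF estimate is itself distribution-free, but its cost is $R_N+\gamma\,\mathbb E\|m_N\|^2$. For $H=\mathbb R$, $\Sigma=1$, $x_n\equiv1$, and $N=1$, this is at least $\gamma/2$, whereas $V_1\le2$. Its excess cost and its ratio therefore grow linearly in $\gamma$, even for $\kappa=1$.

On the basis of simulations, [4, formula (60)] suggests that the optimal updates may be smaller in mean square than the KF updates at every stage. By Proposition 6 (ii), the stationary rule has this property for all large $n$. In general, however, the inequality is false.

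Take $H=\mathbb R$, $\Sigma=1$, $x_n=\pm4$, $\gamma=16$, and $N=2$. The two optimal gains are $3/5$ and $1/2$, and $D_1=33D_2$. Hence $u_2=\Delta_2/2+\Delta_1/5$, and
$$\mathbb E u_2^2=\Big(\frac14+\frac{33}{25}\Big)D_2>D_2=\mathbb E\Delta_2^2.$$

## 7. Nonlinear models and kernel methods

Let $\phi$ be the feature map of a kernel $\mathcal K$. Replace $x_n$ by $\phi(x_n)$ and take $\Sigma=I$, as in [4, Assumption 7]. One may choose $\kappa=\max\{1,\sup_x\mathcal K(x,x)\}$.

Let $\Phi_n$ have columns $\phi(x_0),\ldots,\phi(x_{n-1})$, and let $\tilde g_t(s):=g_t(s)/s$, extended continuously at $0$. Then
$$g_t(\hat Q_n)=n^{-1}\Phi_n\,\tilde g_t(\Phi_n'\Phi_n/n)\,\Phi_n'.$$
The KF and ridge estimates have their usual kernel representations [6]. So the estimates (10) and (15) are linear combinations of observed features, with coefficients determined by the Gram matrix and the labels. Propositions 2 and 4 apply to them, and [4, Assumption 8] is not needed.

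## 8. Discussion

The optimal rule of [4] can be replaced by distribution-free rules in any dimension. We have found the worst-case price of doing so, both additive and multiplicative. Our rules are linear in the labels, so their costs are unchanged for non-Gaussian $w$ and $\varepsilon_n$ with the same first two moments. The upper bounds then hold with $V_N$ equal to the Gaussian optimal cost.

Three limitations remain. The prior covariance and the noise variance are assumed known, as in [4]. The inputs are identically distributed, which the finite-horizon result of [4] does not require. Finally, Proposition 3 establishes the optimality of (11) among bounds uniform in $\gamma$; it does not give the minimax excess cost for each separate value of $\gamma$.

## Appendix: proofs

The proofs use two lemmas.

**Lemma 1** *Let $f_t(q):=q+g_t(q)$.*

*(i) $g_{t+1}(q)\le g_t(q)+q$, and $g_t(q)\le\min\{tq,\sqrt{\gamma q}\}\le2f_t(q)$.*

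*(ii) For $s,q\ge0$, with $0/0:=0$,*
$$\frac{\gamma+f_t(q)}{\gamma^2}\big(g_{t+1}(s)-g_{t+1}(q)\big)^2\le\frac{(s-q)^2}{\max\{s,q\}}.$$

*(iii) If $t\ge\tau\ge1$ and $0\le q\le\gamma/\tau^2$, then $\frac{d}{dq}g_t(q)\ge e^{-4}\tau/2$.*

**Proof.** The map $z\mapsto\gamma z/(\gamma+z)$ is increasing and concave. By induction, $f_t$ is concave and increasing in $q$, vanishes at $0$, and is nondecreasing in $t$. Moreover,
$$0\le f_{t+1}-f_t=q-\frac{f_t^2}{\gamma+f_t}. \tag{16}$$

(i) Equation (16) gives the first inequality, and hence $g_t\le tq$. The map above sends $q+\sqrt{\gamma q}$ to a number at most $\sqrt{\gamma q}$, so $g_t\le\sqrt{\gamma q}$ by induction. If $f_t\le\sqrt{\gamma q}/2$, each earlier increment in (16) is at least $3q/4$, and thus $f_t\ge3tq/4$.

(ii) Let $z:=\max\{s,q\}>0$. Concavity and $f_t(0)=0$ give $|f_t(s)-f_t(q)|\le f_t(z)|s-q|/z$. The left-hand side in (ii) equals
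$$\frac{\gamma^2(f_t(s)-f_t(q))^2}{(\gamma+f_t(s))^2(\gamma+f_t(q))}\le\frac{f_t(z)^2}{\gamma+f_t(z)}\cdot\frac{(s-q)^2}{z^2}.$$
The first factor on the right is at most $z$, by (16).

(iii) By (i), $f_j(q)\le q+\sqrt{\gamma q}\le2\gamma/\tau$ for all $j$. Writing a dot for $d/dq$, we have
$$\dot g_{j+1}=(1+f_j/\gamma)^{-2}(1+\dot g_j)\ge e^{-4/\tau}(1+\dot g_j).$$
Therefore $\dot g_t\ge\sum_{j=1}^te^{-4j/\tau}\ge e^{-4}\lfloor\tau\rfloor\ge e^{-4}\tau/2$. ■

**Lemma 2** *Let $\lambda>0$ and $U_n:=(I+S_n/\lambda)^{-1}$.*

*(i) $(I+nQ/\lambda)^{-1}\preceq\mathbb EU_n\preceq(I+nQ/(\lambda+\kappa))^{-1}$.*

*(ii) If $\lambda\ge\kappa$, then $\mathbb E\{U_nQU_n\}\preceq4Q(I+nQ/\lambda)^{-1}$.*

**Proof.** (i) The first inequality is Jensen's inequality for the operator-convex inverse. The second is trivial if $\kappa=\infty$. Otherwise, for a fixed bounded $B\succeq I$, the Sherman–Morrison formula gives
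$$\mathbb E(B+xx'/\lambda)^{-1}\preceq B^{-1}-\frac{B^{-1}QB^{-1}}{\lambda+\kappa}\preceq\Big(B+\frac{Q}{\lambda+\kappa}\Big)^{-1}.$$
The last step uses $I-Y\preceq(I+Y)^{-1}$ for $Y\succeq0$. Apply this to one input at a time, conditionally on the remaining ones.

(ii) We repeat the argument of [10, Lemma 3] in $H$. We have $U_nx_n=(1+x_n'U_nx_n/\lambda)U_{n+1}x_n$, and the scalar factor is at most $2$. By exchangeability,
$$\mathbb E\{U_nQU_n\}\preceq\frac4{n+1}\mathbb E\{U_{n+1}S_{n+1}U_{n+1}\}\preceq\frac{4\lambda}{n+1}(I-\mathbb EU_{n+1}).$$
By (i), the last operator is at most $4Q(I+(n+1)Q/\lambda)^{-1}$. ■

**Proof of Proposition 1**

Completing the square gives, for all $u,b\in H$,
$$\gamma\|u\|^2+\|b-u\|^2_{Q+G_{N-n}}=\|b\|^2_{G_{N-n+1}}+\|u-\gamma^{-1}G_{N-n+1}b\|^2_{W_n}. \tag{17}$$
Let $z_n:=m_n-\hat w_n$. Since $x_n$ is independent of $(w,\mathcal F_n)$,
$$J_N=R_N+\sum_{n=1}^N\mathbb E\big\{\|z_n\|_Q^2+\gamma\|u_n\|^2\big\}. \tag{18}$$

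Use (17) with $u=u_n$ and $b=m_n-\hat w_{n-1}=z_{n-1}+\Delta_n$, so that $b-u=z_n$. The cross term between $z_{n-1}$ and $\Delta_n$ has mean zero. On summing over $n$, the terms $\mathbb E\|z_n\|^2_{G_{N-n}}$ cancel, because $z_0=0$ and $G_0=0$. Thus $J_N$ equals the right-hand side of (8) plus the sum in (7). That sum can be made zero, which proves (7) and (8).

Equation (8), Lemma 1 (i), and $\sum_{j\le N}D_j=\Sigma-\Sigma_N$ give $R_N\le V_N\le R_N+F_N$. Lemma 1 (i) also gives $G_{N-j+1}\succeq G_N-(j-1)Q$ and $G_N\preceq NQ$. Hence
$$V_N-R_N\ge\mathrm{Tr}\{\Sigma G_N\}-Nr_N-\sum_{j=1}^N(j-1)(r_{j-1}-r_j)=\mathrm{Tr}\{\Sigma G_N\}-\sum_{n=1}^Nr_n.$$
So $V_N\ge r_0+\mathrm{Tr}\{\Sigma G_N\}=\sum_i\sigma_if_N(q_i)\ge F_N/2$. ■

**Proof of Proposition 2**

By (10),
$$m_n-\hat w_n=\sum_{j\le n}\Pi_{n-j+1}\Delta_j,\qquad u_n=\sum_{j\le n}(\Pi_{n-j}-\Pi_{n-j+1})\Delta_j.$$
Define the nondecreasing sequence of positive operators
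$$\Gamma_t:=\sum_{n=1}^t\big[\Pi_n'Q\Pi_n+\gamma(\Pi_{n-1}-\Pi_n)'(\Pi_{n-1}-\Pi_n)\big].$$
The $\Pi_n$ depend only on the inputs. Conditioning on the inputs in (18), and then using $\sum_jD_j\preceq\Sigma$, we obtain
$$J_N=R_N+\sum_{j=1}^N\mathbb E\,\mathrm{Tr}\{\Gamma_{N-j+1}D_j\}\le R_N+\mathbb E\,\mathrm{Tr}\{\Gamma_N\Sigma\}.$$

For $v\in H$, apply (17) with $b=\Pi_{n-1}v$ and $u=(\Pi_{n-1}-\Pi_n)v$, and sum over $n$. This gives the pathwise identity
$$\Gamma_N=G_N+\sum_{n=1}^N\Pi_{n-1}'B_nW_nB_n\Pi_{n-1},\qquad B_n:=\frac{g_{N-n+1}(\hat Q_n)-g_{N-n+1}(Q)}{\gamma}.$$
Since $0\le g_t\le\gamma$, each $\Pi_n$ is a contraction, so $\Pi_{n-1}\Sigma\Pi_{n-1}'\preceq I$. With the first inequality in (9), we get
$$J_N\le V_N+\sum_{n=1}^N\big(r_n+\mathbb E\,\mathrm{Tr}\{B_nW_nB_n\}\big). \tag{19}$$

Let $\mu_{n,i}$ be the spectral measure of $\hat Q_n$ at the unit vector $e_i$. Because $e_i$ is an eigenvector of $Q$, Lemma 1 (ii) yields
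$$\mathrm{Tr}\{B_nW_nB_n\}=\sum_i(\gamma+f_{N-n}(q_i))\|B_ne_i\|^2\le\sum_i\int\frac{(s-q_i)^2}{\max\{s,q_i\}}\,\mu_{n,i}(ds).$$
The first two moments of these measures satisfy $\mathbb E\int s\,\mu_{n,i}(ds)=q_i$ and
$$\mathbb E\int(s-q_i)^2\mu_{n,i}(ds)=\mathbb E\|(\hat Q_n-Q)e_i\|^2\le\frac{\mathbb E\{\|x\|^2(x'e_i)^2\}}n\le\frac{\kappa q_i}n.$$
The integrand $(s-q_i)^2/\max\{s,q_i\}$ is at most $s+q_i$. If $q_i>0$, it is also at most $(s-q_i)^2/q_i$. Therefore
$$\mathbb E\,\mathrm{Tr}\{B_nW_nB_n\}\le\sum_i\min\{2q_i,\kappa/n\}\le3\sum_i\frac{q_i}{1+nq_i/\kappa}.$$

By (3), Lemma 2 (i), and $\kappa\ge1$,
$$r_n\le\sum_i\frac{q_i}{1+nq_i/(1+\kappa)}\le2\sum_i\frac{q_i}{1+nq_i/\kappa}. \tag{20}$$
Insert both bounds in (19) and use $\sum_{n=1}^Nq/(1+nq/\kappa)\le\kappa\log(1+Nq/\kappa)$. This proves (11). The bound in dimension $d$ follows from $\mathrm{Tr}\,Q\le\kappa$ and the concavity of the logarithm. ■

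**Proof of Proposition 3**

Let $\mathcal I:=\{i:Np_i\ge C_0\}$, a finite set, where $C_0\ge4$ is fixed at the end. Draw independent $\theta_i$, $i\in\mathcal I$, uniformly from $[0,1]$.

Given $\theta$, generate each input as follows. Select $i\in\mathcal I$ with probability $p_i$, and select no index with the remaining probability. If $i$ is selected, the input is $\sqrt\kappa\,e_i$ with probability $\theta_i$. In all other cases the input is $0$. Then $Q$ is diagonal, with $q_i=\kappa p_i\theta_i$ for $i\in\mathcal I$.

From now on, expectations include the average over $\theta$. Let $X_i$ be the averaged contribution of coordinate $i$ to the sum in (7). It suffices to show that $X_i\ge c\kappa\log(1+Np_i)$ for each $i\in\mathcal I$.

Fix $i$ and omit it from the notation, so that $\hat w_n,m_n,u_n$ denote $i$-th coordinates. Put $\tau:=\sqrt{N/p}$ and $\delta:=1/864$. Then
$$1\le\tau\le N/2,\qquad \gamma/\tau^2=\kappa p,\qquad \gamma/\tau=\kappa\sqrt{Np}.$$

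*Case 1: $\mathbb E\hat w_n^2\ge2\delta$ for some $n\le\delta\tau$.* The telescoping argument in the proof of Proposition 1 applies to each coordinate separately. Since $g_t(q)\le\sqrt{\gamma\kappa p}=\gamma/\tau$ and the prior variance is $1$, it gives
$$X\ge\gamma\sum_{j=1}^N\mathbb Eu_j^2-\gamma/\tau.$$
By the Cauchy–Schwarz inequality, $\sum_j\mathbb Eu_j^2\ge2\delta/(\delta\tau)=2/\tau$. Hence $X\ge\kappa\sqrt{Np}\ge\kappa\log(1+Np)$.

*Case 2: $\mathbb E\hat w_n^2<2\delta$ for all $n\le\delta\tau$.* Fix $n$ with $1/p\le n\le\delta\tau$. Suppose that the index $i$ was selected $s$ times in the first $n$ rounds, and produced $b$ nonzero inputs. Let $\mathcal G_n$ be generated by $\mathcal F_n$ and the indices selected in those rounds.

Given the inputs, the labels carry no information on $\theta$. So, given $\mathcal G_n$, $\theta$ has the $\mathrm{Beta}(b+1,s-b+1)$ law, with variance
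$$v=\frac{(b+1)(s-b+1)}{(s+2)^2(s+3)}\le\frac1{4(s+2)}.$$
Given $s$, the count $b$ is uniform on $\{0,\ldots,s\}$, and $\mathbb E\{v|s\}=1/(6(s+2))$. The symmetry $b\leftrightarrow s-b$ then gives $\mathbb E\{v\mathbf 1_{b\ge1}|s\}\ge1/(12(s+2))$ for $s\ge1$.

Let $\bar v:=v\min\{1,(s+2)/(np)\}$, so that $\bar v\le v$ and $\bar v\le1/(4np)$. The event $1\le s\le4np$ has probability at least $1-e^{-1}-1/4>1/3$, and on it $s+2\le6np$. Given the inputs and the indices, $m_n$ has second moment $\kappa b/(1+\kappa b)\ge\frac12\mathbf 1_{b\ge1}$. Consequently,
$$\mathbb E\{\bar vm_n^2\}\ge\frac12\cdot\frac13\cdot\frac1{72np}=\frac{2\delta}{np}.$$
Using $(m-a)^2\ge m^2/2-a^2$, we obtain
$$\mathbb E\{v(m_n-\hat w_{n-1})^2\}\ge\frac12\mathbb E\{\bar vm_n^2\}-\frac{\mathbb E\hat w_{n-1}^2}{4np}\ge\frac{\delta}{2np}. \tag{21}$$

Since $N-n+1\ge\tau$, Lemma 1 (iii) shows that $\theta\mapsto g_{N-n+1}(\kappa p\theta)$ has derivative at least $e^{-4}\tau\kappa p/2$. The conditional variance of this function of $\theta$ is thus at least $(e^{-4}\tau\kappa p/2)^2v$.

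The variables $u_n$ and $m_n-\hat w_{n-1}$ are $\mathcal G_n$-measurable, and $W_n\succeq\gamma I$. So (7) and (21) give
$$X\ge\frac{(e^{-4}\tau\kappa p/2)^2}{\gamma}\sum_{1/p\le n\le\delta\tau}\frac{\delta}{2np}=\frac{e^{-8}\delta\kappa}8\sum_{1/p\le n\le\delta\tau}\frac1n\ge\frac{e^{-8}\delta\kappa}8\log\frac{\delta\sqrt{Np}}2.$$
For a sufficiently large universal $C_0$, this is at least $c\kappa\log(1+Np)$.

Summing over $i$ proves (12) on average over $\theta$, and hence for some value of $\theta$. ■

**Proof of Proposition 4**

Throughout this proof, $t$ ranges over powers of two. Let $h_t:=\mathbb E\|a_t-w\|_Q^2$ and $v_t:=\mathbb E\|a_t\|^2$. The main step is to show that, for every $N$,
$$\sum_{t\le\min\{N,M\}}\Big(th_t+\frac\gamma tv_t\Big)\le C\rho V_N. \tag{22}$$
By (9), it is enough to bound the sum by $C\rho(R_N+F_N)$.

*Step 1: common estimates.* If some $t$ satisfies $\rho\le t<T$, then $\gamma>\rho^{\beta+1}\ell$. In that case (13) gives $\kappa T\le\rho^2\gamma$. Summing geometric series, and using $\min\{tq,\kappa\}\le\sqrt{tq\kappa}$, we obtain
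$$\sum_{t\le N}\min\{tq,\gamma/t\}\le4\min\{Nq,\sqrt{\gamma q}\},\qquad \sum_{t\le N,\ \rho\le t<T}\min\{tq,\kappa\}\le4\rho\min\{Nq,\sqrt{\gamma q}\}. \tag{23}$$
Every nonnegative nonincreasing sequence $\xi_n$ satisfies
$$\sum_{t\le N}t\,\xi_t\le2\sum_{n=1}^N\xi_n. \tag{24}$$

The terms of (22) with $t<\rho$ add up to at most $2\rho r_0$. If $M\le N$, the term $t=M$ is at most $2R_N$, by (5) and $\gamma\le M$. It remains to consider $\rho\le t<M$ with $t\le N$.

*Step 2: general prior, $t<T$.* The operator $U:=(I+(S_t-S_{t/2})/\lambda_t)^{-1}$ is independent of $(w,\mathcal F_{t/2})$, and $\mathbb E\{m_{t/2}m_{t/2}'\}\preceq\Sigma$. Hence
$$h_t\le r_{t/2}+\mathrm{Tr}\{\Sigma\,\mathbb E\{UQU\}\},\qquad v_t\le\mathrm{Tr}\{\Sigma(I-\mathbb EU)\},$$
where we used $(I-U)^2\preceq I-U$. Lemma 2, applied to $t/2$ inputs with $\lambda_t=\kappa+\gamma/t$, gives
$$th_t\le tr_{t/2}+8\sum_i\sigma_i\min\{tq_i,\kappa+\gamma/t\},\qquad \frac\gamma tv_t\le\sum_i\sigma_i\min\{tq_i,\gamma/t\}.$$
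By (23) and (24), these terms add up to at most $C\rho(R_N+F_N)$.

*Step 3: general prior, $t\ge T$.* Here $h_t=r_{\lfloor t/\rho\rfloor}$, so (24) gives $\sum th_t\le2\rho R_N$.

To bound $v_t$, let $\mathcal N_n:=\mathbb E\,\mathrm{Tr}\{Z_n(I+Z_n)^{-1}\}$. This sequence is nondecreasing, and $\mathbb E\|m_n\|^2=\mathbb E\,\mathrm{Tr}\{\Sigma-\Sigma_n\}\le\mathcal N_n$. By exchangeability,
$$\mathcal N_n=n\,\mathbb E\{x_{n-1}'\Sigma_nx_{n-1}\}\le n\,\mathbb E\{x_{n-1}'\Sigma_{n-1}x_{n-1}\}=nr_{n-1}. \tag{25}$$
With $k:=\lfloor t/\rho\rfloor\ge1$, it follows that
$$R_N\ge\sum_{n=k}^t\frac{\mathcal N_n}n\ge\mathcal N_k\log\rho\ge\frac{v_t\ell}2.$$
Therefore $\sum(\gamma/t)v_t\le(2\gamma/T)(2R_N/\ell)=4\rho R_N$. This proves (22) for $\beta=1$.

*Step 4: isotropic prior.* Put $U:=(I+S_t/\lambda_t)^{-1}$. Given the inputs, $a_t-w$ and $a_t$ are centered. Since $\lambda_t\ge1$, their respective covariances satisfy
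$$(\lambda_t^2I+S_t)(S_t+\lambda_tI)^{-2}\preceq U,\qquad (S_t^2+S_t)(S_t+\lambda_tI)^{-2}\preceq I-U.$$
Lemma 2 (i) and $\gamma/(\rho t)\le\lambda_t\le\kappa+\gamma/t$ then give
$$\frac\gamma tv_t\le\rho\sum_i\min\{tq_i,\gamma/t\},\qquad th_t\le\sum_i\min\{tq_i,2\kappa+\gamma/t\}.$$
By (23), all the terms $(\gamma/t)v_t$, together with the terms $th_t$ for $t<T$, add up to at most $C\rho F_N$. When $\lambda_t=1$ we have $h_t=r_t$, and these terms add up to at most $2R_N$ by (24).

There remain the terms $th_t$ with $t\ge T$ and $\lambda_t>1$. Let $\psi(s):=s/\log(1+s)$, with $\psi(0):=1$. The function $\psi$ increases and $\psi(s)/s$ decreases, so $\psi(s)\le\psi(\lambda)(1+s/\lambda)$ for every $\lambda>0$. Thus, for $s\ge0$,
$$\sum_{k=0}^{t-1}\frac1{1+ks/t}\ge\frac t{\psi(s)}\ge\frac t{\psi(\lambda_t)(1+s/\lambda_t)}.$$
Exchangeability gives $\mathbb E\{S_k|S_t\}=(k/t)S_t$ for $k\le t$. By Jensen's inequality,
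$$r_k\ge\mathbb E\,\mathrm{Tr}\{Q(I+(k/t)S_t)^{-1}\}.$$
Summing over $k<t$ and using $h_t\le\mathbb E\,\mathrm{Tr}\{QU\}$, we get $th_t\le\psi(\lambda_t)R_N$.

Number the remaining values of $t$ in increasing order by $j=0,1,\ldots$, and set $\Lambda:=\gamma/(\rho T)=\rho\ell$. The $j$-th value has $1<\lambda_t\le2^{-j}\Lambda$. In particular, $1+\Lambda\le(1+2^{-j}\Lambda)^{j+1}$, and so
$$\psi(\lambda_t)\le(j+1)2^{-j}\psi(\Lambda)\le(j+1)2^{-j}\rho.$$
These terms add up to at most $4\rho R_N$. This proves (22) for $\beta=2$.

*Step 5: interpolation.* Let $N_1:=\min\{N,2M-1\}$, and let $\tilde J_{N_1}$ be the cost of the rule (14) over the horizon $N_1$. By convexity, the block $t\le n<2t$ costs at most
$$t(h_t+h_{t/2})+\frac{2\gamma}t(v_t+v_{t/2}),$$
where $h_{1/2}=r_0$ and $v_{1/2}=0$. Hence (22) gives $\tilde J_{N_1}\le C\rho V_{N_1}$.

*Step 6: the increments after time $M$.* For $n\le M$ we have $\hat w_n=\tilde w_n$. For $n>M$, the vector $\tilde w_n$ is $\mathcal F_M$-measurable, and orthogonality gives
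$$\mathbb E\|\hat w_n-w\|_Q^2=r_n+\mathbb E\|\tilde w_n-m_M\|_Q^2+\sum_{M<j\le n}\Big(1-\frac{n-j+1}{\tau_j}\Big)_+^2(r_{j-1}-r_j).$$
The middle term is at most $\mathbb E\|\tilde w_n-w\|_Q^2$, and it vanishes for $n\ge2M-1$. For each $j$, the coefficient in the last sum is nonzero for at most $\tau_j-1\le\sqrt{Mj}$ values of $n$.

The updates decompose orthogonally in the same way. By (5), the increment $\Delta_j$ contributes at most $\gamma r_{j-1}/\tau_j\le\sqrt{M/j}\,r_{j-1}$ to their cost.

For $N>M$, summation by parts gives
$$\sum_{M<j\le N}\sqrt{Mj}\,(r_{j-1}-r_j)\le Mr_M+\sum_{M<j\le N}\sqrt{M/j}\;r_{j-1},$$
and $Mr_M\le V_{N_1}$. Altogether, for every $N$,
$$J_N\le R_N+C\rho V_{N_1}+2\sum_{M<j\le N}\sqrt{M/j}\;r_{j-1}. \tag{26}$$

Part (i) follows from (26), since $R_N\le V_N$ and $V_{N_1}\le V_N$.

If $r_0>0$, then $\mathcal N_1>0$, and (25) shows that $R_N\to\infty$. In (26), $V_{N_1}$ is bounded and the last sum is $o(R_N)$. Since $R_N\le V_N\le J_N$, the ratio $J_N/V_N$ tends to $1$. If $r_0=0$, then $V_N=0$, and $J_N=0$ by (i). This proves (ii).

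Under the hypotheses of (iii), (20) gives $r_n\le2\kappa\dim H/n$. The last sum in (26) is then bounded. ■

**Proof of Proposition 5**

If $\rho=2$, the claim follows from $J_N\ge V_N$. Otherwise, put
$$\omega:=\rho-1\ge2,\qquad L:=\log(1+\omega),\qquad \mu:=\omega^\beta L,\qquad K:=\omega^2\mu.$$
Minimality of $\rho$ gives $\gamma>\omega\mu$ and $\kappa>K$. Let $N:=\lfloor\gamma/\mu\rfloor\ge\omega$ and $q_0:=\omega L/N\le L$. Then
$$\mu\le\gamma/N\le2\mu,\qquad \sum_{n=0}^N\frac{q_0}{1+nq_0}\le q_0+\log(1+\omega L)\le3L. \tag{27}$$

Let $x^\star:=\sqrt{q_0}$ if $\beta=2$, and $x^\star:=\sqrt{q_0}\,(1,\omega)'$ if $\beta=1$. In both cases $\|x^\star\|^2\le K$. Under $P_0$, every input equals $x^\star$. Under $P_1$, an input equals $\sqrt K$ times the first coordinate vector with probability $\pi:=1/(2N+2)$, and equals $x^\star$ otherwise.

*Optimal cost under $P_0$.* If $\beta=2$, the rule that never moves costs $(N+1)q_0\le2\mu/\omega$.

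If $\beta=1$, (27) gives $R_N\le3L$. The only nonzero eigenvalue of $Q$ is $q_0(1+\omega^2)$, and the corresponding $\sigma_i$ equals $1/(1+\omega^2)$. Hence $F_N\le\sqrt{\gamma q_0}/\omega\le\sqrt2L$, and (9) applies.

In both cases, $V_N(P_0)\le5\mu/\omega$.

*Optimal cost under $P_1$.* Restricting the estimates to the first coordinate axis gives a scalar problem. Its input second moment is $q\le q_0+\pi K\le K/N$. Every input has squared first coordinate at least $q_0$, so the posterior variance after $n$ examples is at most $1/(1+nq_0)$. By (9) and (27),
$$V_N(P_1)\le\frac{3Lq}{q_0}+\sqrt{\gamma q}\le\frac{3K}\omega+\sqrt{2\mu K}\le\frac{5K}\omega.$$

*Cost of a distribution-free rule.* Let $\zeta_n$ and $\zeta$ be the first coordinates of $\hat w_n$ and $w$. Write $\mathbb E_0$ for the expectation under $P_0$.

Suppose first that $\mathbb E_0\zeta_n^2\ge1/4$ for some $n\le N$. By the Cauchy–Schwarz inequality,
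$$J_N(P_0)\ge\frac\gamma{4N}\ge\frac\mu4\ge\frac\omega{20}V_N(P_0).$$

Otherwise, the triangle inequality in $L^2$ gives $\mathbb E_0(\zeta_n-\zeta)^2\ge1/4$ for all $n\le N$. Under $P_1$, the first $n$ inputs all equal $x^\star$ with probability at least $1/2$. Conditionally on this event, $(\zeta_n,\zeta)$ has the same law as under $P_0$. The next input takes the rare value with probability $\pi$. Therefore
$$J_N(P_1)\ge(N+1)\,\pi K\cdot\frac12\cdot\frac14=\frac K{16}\ge\frac\omega{80}V_N(P_1).$$
Since $\omega\ge2\rho/3$, the result follows. ■

**Proof of Proposition 6**

We have $m_n-\hat w_n^\circ=\sum_{j\le n}A^{n-j+1}\Delta_j$ and $u_n^\circ=\sum_{j\le n}(I-A)A^{n-j}\Delta_j$. By orthogonality,
$$\mathrm{MSE}_n^\circ=\mathrm{Tr}\,\mathbb E\Sigma_n+\sum_{j=1}^n\mathrm{Tr}\{A^{2(n-j+1)}\mathbb ED_j\},\qquad \mathbb E\|u_n^\circ\|^2=\sum_{j=1}^n\mathrm{Tr}\{(I-A)^2A^{2(n-j)}\mathbb ED_j\}, \tag{28}$$
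and $\mathrm{MSE}_n^\dagger=\mathrm{Tr}\,\mathbb E\Sigma_n$.

(i) Splitting the first sum at $j=k$ gives
$$\mathrm{MSE}_n^\circ\le\mathrm{Tr}\,\mathbb E\Sigma_k+\|A\|^{2(n-k+1)}\mathrm{Tr}\,\Sigma.$$
Now apply (3) and Lemma 2 (i).

(ii) Choose $K$ such that $\mathbb E\{xx'\mathbf 1_{\|x\|^2\le K}\}\succ0$, and apply Hoeffding's inequality to the entries of the truncated sum. For some $\eta>0$, the event $S_n\succeq\eta nI$ then fails with exponentially small probability. On that event $\|n\Sigma_n\|\le1/\eta$, and $\|n\Sigma_n\|\le n$ always. Hence $\sup_n\mathbb E\|n\Sigma_n\|^4<\infty$.

By the law of large numbers, $n\Sigma_n\to Q^{-1}$ almost surely. It follows that $n\,\mathbb E\Sigma_n\to Q^{-1}$.

Let $x$ have law $P$ and be independent of all the inputs. By (4),
$$n^2\,\mathbb ED_{n+1}=\mathbb E\,\frac{(n\Sigma_n)xx'(n\Sigma_n)}{1+x'\Sigma_nx}.$$
The integrand converges almost surely to $Q^{-1}xx'Q^{-1}$. Its norm is at most $\|n\Sigma_n\|^2\|x\|^2$. This bound is uniformly integrable, being the product of an $L^2$-bounded sequence and an independent integrable variable. Thus $n^2\,\mathbb ED_n\to Q^{-1}$.

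Finally, multiply the sums in (28) by $n^2$ and index them by $n-j$. Since $n/j\le1+n-j$ and $\|A\|<1$, dominated convergence applies. Summing the resulting geometric series gives the stated limits. ■
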